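# Prioritization with Random Budgets and Fixed-Rank Random Costs: An Approximation Scheme for Nonnegative Additive Profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koç and Morton (2015) ask a planner to rank activities before budgets, costs, and profits are known, and then to fund the top of the list in whichever scenario occurs. We study the complexity of their multidimensional knapsack model. We give a deterministic polynomial-time approximation scheme when profits are nonnegative and the nonnegative matrix of resource consumptions, taken over all resources and scenarios, has fixed rank. The number of scenarios is unrestricted, their budgets need not be comparable, and every budget is respected exactly. The result covers any fixed number of resources whose costs follow a linear model with a fixed number of random factors of either sign. The guarantee is relative to the best priority list, and the degree of the polynomial grows exponentially with the rank and the inverse accuracy. Neither hypothesis can be dropped. With $n$ activities and any fixed $\beta\in(0,1)$, approximation within a factor $n^{1-\beta}$ is NP-hard if the rank may reach $n^\beta$ or if profits may be negative.

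*Keywords:* priority lists; stochastic integer programming; multidimensional knapsack; approximation schemes; factor models

## 1. Introduction

An organization that does not yet know its budget often commits to a ranking of its projects. Koç and Morton (2015) turn this practice into a two-stage stochastic program, in which the first stage orders the activities and the second funds an initial segment of the order. One of their two main examples is a multidimensional knapsack problem with random profits, budgets, and resource consumptions, a model that Koç et al. (2009) use for capital budgeting. They give several integer programs and cutting planes for it. Even with the cuts, most of their instances with 81 scenarios remain unsolved.

This leaves a basic question. With a fixed number of resources, a portfolio within $1-\varepsilon$ of optimal can be found in polynomial time (Frieze and Clarke 1984). Is the same true of a priority list when there are many scenarios? We show that it is, provided that profits are nonnegative and the consumption data have fixed rank.

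Two examples show what must be overcome. In the first, there are two resources, $n$ activities of unit profit, and $n$ equally likely scenarios. Activity $i$ consumes $(2^i,2^{n-i})$, and scenario $\omega$ has budget $(2^\omega,2^{n-\omega})$. Each activity fits only in its own scenario, so the first activity on the list blocks all other scenarios. The best list earns $1/n$, whereas the wait-and-see value is 1. Thus we cannot compare a list with the optimal portfolios of the individual scenarios. The list itself decides the order in which the scenarios run out of resources.

In the second example there is one resource, and activity $i$ costs $(i-\omega)^2$ in scenario $\omega$, for $i,\omega=1,\dots,n$. The cost matrix has rank at most three. Suppose we express the costs of each scenario as a nonnegative combination of $\kappa$ deterministic, nonnegative cost vectors. The zero costs of a scenario are then determined by which of these vectors it uses, so $2^\kappa\ge n$. Fixed rank is therefore more general than a fixed number of underlying resources.

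The closest earlier work concerns incremental knapsack problems, which have one resource, deterministic sizes, and capacities that grow over time. A period there corresponds to a scenario here. Bienstock et al. (2013) prove strong NP-hardness. Faenza and Malinovic (2018) and Aouad and Segev (2020) give polynomial-time approximation schemes (PTASs) for profits of product form. For profits that depend arbitrarily on item and period, Faenza et al. (2020) give a $(1/2-\varepsilon)$-approximation and a quasi-polynomial scheme. Kawase et al. (2018) obtain a constant factor for a monotone submodular objective under one random capacity. In all these models the capacities fix the order of the scenarios in advance, and the rank is one. Dean et al. (2005, 2008) allow random sizes that are independent across items, with known capacities. For the model of Koç and Morton with arbitrarily many scenarios, we know of no published constant-factor guarantee, even at rank two.

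In §2, we state the model and the main theorem. In §3, we split activities into items that carry fixed weights. In §4, we prove a lemma on decreasing sequences of norms, which is what allows us to work with rank instead of a number of resources. In §5, we show that a near-optimal list can be assembled with bounded memory. Apart from a bounded number of exceptions at any time, an item is examined when its weight first exceeds its cost at a falling vector of prices. It is then rejected or placed on one of a bounded number of open priority levels. In §6, we search over such procedures by dynamic programming. In §7, we prove the hardness results, and in §8 we conclude.

## 2. Prioritization Under Knapsack Constraints

We begin with model (14) of Koç and Morton (2015).

*Indices and sets:*

- $i,i'\in I$: activities, with $n=|I|$
- $r\in R$: resources
- $\omega\in\Omega$: scenarios

*Data (rational and, except in Theorem 3(c), nonnegative):*

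- $q^\omega$: scenario probabilities
- $a_i^\omega$: profits
- $b_r^\omega$: budgets
- $c_{ir}^\omega$: resource consumptions

*Decision variables (binary):*

- $s_{ii'}$: indicates that $i$ ranks at least as high as $i'$
- $x_i^\omega$: indicates that $i$ is funded in scenario $\omega$

*Formulation:*

$$
\begin{aligned}
\max_{s,x}\quad&\sum_{\omega\in\Omega}q^\omega\sum_{i\in I}a_i^\omega x_i^\omega\\
\text{s.t.}\quad&s_{ii'}+s_{i'i}\ge1,&&i\ne i',\\
&x_i^\omega\ge x_{i'}^\omega+s_{ii'}-1,&&i\neq i',\ \omega\in\Omega,\\
&\sum_{i\in I}c_{ir}^\omega x_i^\omega\le b_r^\omega,&&r\in R,\ \omega\in\Omega.
\end{aligned}\tag{1}
$$

After scaling, we assume the consumptions are integers. Let $u_i=(c_{ir}^\omega)_{r,\omega}\in\mathbb Z_+^m$ collect all consumptions of activity $i$. Let $V$ be the real span of these vectors, and call $d=\dim V$ the *rank*. We delete coordinates in which every $u_i$ vanishes, and we assume $d\ge1$, since otherwise all activities can be funded. Vector inequalities are coordinatewise. We write $u(S)=\sum_{i\in S}u_i$, use the same convention for other quantities, and let $[t]=\{1,\dots,t\}$.

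We solve a more general problem. Let $p_i:\mathbb Z_+^m\to\mathbb Q_+$, $i\in I$, be nonincreasing functions that can be evaluated in polynomial time. Over orderings $(i_1,\dots,i_n)$ of $I$, consider

$$
\mathrm{OPT}=\max\ \sum_{l=1}^n p_{i_l}(u_{i_1}+\dots+u_{i_l}).\tag{2}
$$

This is a vector version of the sequencing formulation of Faenza et al. (2020). For real $z\ge0$, we set $p_i(z)=p_i(\lfloor z\rfloor)$.

**Proposition 1.** *Model (1) is equivalent to model (2) with*

$$p_i(z)=\sum_{\omega\in\Omega} q^\omega a_i^\omega\,\mathbf 1\{z_{r\omega}\le b_r^\omega\text{ for all }r\}.$$

**Proof.** The first two constraints of (1) make the sets $\{\omega:x_i^\omega=1\}$, $i\in I$, a chain. Order the activities from the largest set to the smallest. Each scenario then funds a prefix that fits its budgets, so this ordering earns at least as much in (2). Conversely, given an ordering, let $s$ encode it and let each scenario fund its longest feasible prefix. The two objectives then agree. □

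**Theorem 1.** *Given an instance of model (2) with rank $d$ and encoding length $\Lambda$, and given $\varepsilon\in(0,1)$, a deterministic algorithm finds an ordering of value at least $(1-\varepsilon)\mathrm{OPT}$ in time $\Lambda^{2^{O(d+1/\varepsilon)}}$. In particular, model (1) with nonnegative profits has a PTAS for every fixed rank.*

The theorem places no rank condition on the profits or budgets, and no bound on $|R|$ or $|\Omega|$.

**Corollary 1.** *Each of the following problems has a PTAS:*

*(a) model (1) with nonnegative profits, a fixed number of resources, and nonnegative consumptions $c_{ir}^\omega=\sum_{l=1}^{\kappa}\xi_l^\omega\psi_{irl}$, where $\kappa$ is fixed and the factors $\xi$ and loadings $\psi$ have arbitrary signs;*

*(b) the generalized incremental knapsack problem of Faenza et al. (2020).*

**Proof.** In (a), the rank is at most $\kappa|R|$. By Lemma 2.2 of Faenza et al. (2020), problem (b) is an instance of (2) with $m=1$. □

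We prove Theorem 1 in §§3–6. We assume that $1/\varepsilon$ is an integer greater than five and obtain the factor $1-5\varepsilon$, which suffices after rescaling $\varepsilon$.

## 3. Profit Layers

The profit of an activity depends on its place in the list, so it has no fixed benefit–cost ratio. We therefore cut its profit into layers and treat each layer as a separate item. The cuts are placed by a shifting argument in the style of Hochbaum and Maass (1985).

Let $\bar p=\max_i p_i(u_i)$. Any activity can be ranked first, so $\bar p\le \mathrm{OPT}$. We assume $\bar p>0$, since otherwise $\mathrm{OPT}=0$. Put $L=2/\varepsilon$ and $G=1+\lceil\log_2(n/\varepsilon)\rceil$. For a shift $\sigma\in\{0,\dots,L-1\}$, define

$$\theta_g=\bar p\,2^{\sigma-gL},\qquad g=0,\dots,G.$$

Then $\theta_0\ge\bar p$ and $\theta_G\le\varepsilon\bar p/n$. The set of *items* is $J=I\times[G]$, and $N=|J|$. Item $j=(i,g)$ has consumption $u_j=u_i$, *weight* $w_j=\theta_{g-1}$, and reward

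$$f_j(z)=\min\{p_i(z),\theta_{g-1}\}-\min\{p_i(z),\theta_g\}.$$

The function $f_j$ is nonincreasing, and $0\le f_j\le w_j$.

An *item list* is a sequence $\mathcal L_1,\mathcal L_2,\dots$ of disjoint subsets of $J$, called *levels*. It need not contain every item. Its value is

$$\sum_l\sum_{j\in\mathcal L_l}f_j\bigl(u(\mathcal L_1\cup\dots\cup\mathcal L_l)\bigr).$$

**Lemma 1.** *(a) For any shift, an item list can be converted in polynomial time to an ordering of $I$ of at least the same value.*

*(b) For some shift there are distinct items, which we name $1,\dots,T$, such that, with $z_t=u([t])$,*

$$\sum_{t=1}^T f_t(z_t)\ge(1-2\varepsilon)\mathrm{OPT},\qquad w([T])\le2^L\,\mathrm{OPT}.$$

**Proof.** (a) Order the activities by the first level that contains one of their items. Break ties arbitrarily, and put activities with no listed item last. Let $z$ be the cumulative consumption through activity $i$ in this ordering. The item list evaluates each listed item of $i$ at a vector that is at least $z$. These items together earn at most $\sum_g f_{(i,g)}(z)\le p_i(z)$.

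(b) Let $p_i^*\le\bar p$ be the profit of $i$ in an optimal ordering. Discard the activities with $p_i^*\le\varepsilon\bar p/n$, which loses at most $\varepsilon\,\mathrm{OPT}$. Replace each remaining $i$ by the item $(i,g)$ with $\theta_g<p_i^*\le\theta_{g-1}$, and keep the order. This item earns at least $p_i^*-\theta_g$, and its weight is $2^L\theta_g<2^Lp_i^*$.

For fixed $i$, the $L$ shifts give $L$ distinct values of $\theta_g$. Each is $\bar p$ times a power of two and is less than $p_i^*$. Their average is thus at most $2p_i^*/L=\varepsilon p_i^*$. Hence some shift loses at most a further $\varepsilon\,\mathrm{OPT}$ in total. □

The algorithm tries every shift. For the analysis, we fix the shift and the *reference sequence* $1,\dots,T$ of part (b), and we regard $t\in[T]$ as time.

## 4. Decreasing Norms

For a strictly positive $\rho\in\mathbb R^m$, let $\|v\|_\rho=\max_k|v_k|/\rho_k$. We give two lemmas. The first is the standard maximum-determinant construction of a barycentric spanner (Awerbuch and Kleinberg 2008).

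**Lemma 2.** *For each $\rho>0$, there is a set $Q$ of $d$ coordinates such that*

$$\|v\|_\rho\le\sum_{k\in Q}|v_k|/\rho_k,\qquad v\in V.\tag{3}$$

*In particular, $V$ projects bijectively onto $\mathbb R^Q$, and nonnegative vectors $v_1,\dots,v_l\in V$ satisfy*

$$\sum_j\|v_j\|_\rho\le d\,\Bigl\|\sum_jv_j\Bigr\|_\rho.\tag{4}$$

**Proof.** Take an $m\times d$ matrix whose columns are a basis of $V$, and divide row $k$ by $\rho_k$. Let $Q$ index $d$ rows of largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. This gives (3). Summing (3) over the $v_j$ and using nonnegativity gives (4). □

We will measure consumption against a vector $\rho$ that grows along the list. The set $Q$ can then change many times, even while some direction of $V$ hardly changes scale. The next lemma replaces coordinates by linear functionals that serve the whole sequence of norms. Its key property is (ii), which bounds, at each time, the functionals needed now together with all those needed later.

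**Lemma 3.** *Let $\|\cdot\|_1\ge\dots\ge\|\cdot\|_T$ be norms on a real vector space of dimension $d$, with dual norms $\|\cdot\|_t^*$. There is a finite family $\mathcal A$ of linear functionals, each with an expiry time $\tau(\ell)\in[T]$, such that for every $t$ the subfamily $\mathcal A_t=\{\ell\in\mathcal A:\tau(\ell)\ge t\}$ satisfies*

*(i) $\|v\|_t\le d\max_{\ell\in\mathcal A_t}|\ell(v)|$ for all $v$;*

*(ii) $\sum_{\ell\in\mathcal A_t}\|\ell\|_t^*\le9^d-1$.*

**Proof.** We use induction on $d$. For $d=0$ the empty family suffices, with the empty maximum read as zero. A family may contain repeated functionals.

For $d\ge1$, partition $[T]$ into blocks from right to left. Let $t''$ be the last time not yet covered. Let $t'\le t''$ be the first time at which some $\bar v\ne0$ has $\|\bar v\|_{t'}\le2\|\bar v\|_{t''}$. The next block is $\{t',\dots,t''\}$. If $t'>1$, minimality gives

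$$\|v\|_{t'-1}\ge2\|v\|_{t''}\quad\text{for all }v.\tag{5}$$

So the norm falls by a factor of at least two between the ends of consecutive blocks.

Consider one block, and scale $\bar v$ so that $\|\bar v\|_{t''}=1$. Choose a supporting functional $\varphi$ with $\varphi(\bar v)=1$ and $|\varphi(v)|\le\|v\|_{t''}$ for all $v$. Let $\Pi v=v-\varphi(v)\bar v$, which lies in $\ker\varphi$. For $t$ in the block, we have $\|\bar v\|_t\le2$ and $|\varphi(v)|\le\|v\|_t$. Therefore

$$\|\Pi v\|_t\le3\|v\|_t,\qquad\|v\|_t\le|2\varphi(v)|+\|\Pi v\|_t.\tag{6}$$

Apply the induction hypothesis to the norms of this block, restricted to $\ker\varphi$. For each resulting functional $\ell'$, put $\ell'\circ\Pi$ in $\mathcal A$ with the same expiry time. Also put $2\varphi$ in $\mathcal A$, with expiry time $t''$.

By (6), at each time $t$ in the block, the block's own unexpired functionals satisfy (i), and their dual norms sum to at most

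$$\Delta=2+3(9^{d-1}-1).$$

It remains to count the other blocks in (ii). Functionals of earlier blocks have expired by time $t$. Let $s$ be the first time of the $j$th block after the one containing $t$. By (5), $\|\cdot\|_t\ge2^{j-1}\|\cdot\|_s$. All functionals of that block are unexpired at $s$, so their dual norms at time $t$ sum to at most $2^{1-j}\Delta$. The total is at most $\Delta+\sum_{j\ge1}2^{1-j}\Delta=3\Delta=9^d-3$. □

## 5. Priority Lists with Few Open Levels

We now reshape the reference sequence. Lemma 4 identifies its large items, Lemma 5 decides when each item is examined, and Lemma 6 groups the items into levels. These constructions belong to the analysis only, and the algorithm does not compute them. We use the constants

$$
\delta=\frac{\varepsilon^3}{4d^2},\quad K=\frac d\delta,\quad B=\frac{2^L}\varepsilon,\quad\gamma=\frac\varepsilon{8d},\quad\Gamma=\frac{9^d\,dB}\gamma,\quad M=\Gamma(\Gamma+1)+1,
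$$

which depend only on $d$ and $\varepsilon$. Let $U$ be the largest coordinate of $u(J)$, and put $u_0=u(J)/U$. Then $u_0\in V$, and its coordinates lie in $[1/U,1]$.

Budgets must hold exactly, so rounding errors have to be paid for by deleting items. The next lemma defines a scale $\rho_t$ on which deletion reliably frees resources. It shrinks a few dominant vectors, much as Cohen et al. (2015) reweight rows of high leverage.

**Lemma 4.** *There are vectors $u_0\le\rho_1\le\dots\le\rho_T\le u_0+u(J)$ in $V$, and sets $E_t\subseteq[t]$, with the following properties.*

*(i) $|E_t|\le K$.*

*(ii) The sets $S_t=[t]\setminus E_t$ increase with $t$, and $u(S_t)\le\rho_t$.*

*(iii) Let $D$ contain each element of $[T]$ independently with probability $\varepsilon$. For each $t$, with probability at least $1-\varepsilon$,*

$$u(D\cap[t])\ge\tfrac\varepsilon2\rho_t-\varepsilon u_0.\tag{7}$$

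**Proof.** Consider the vectors $\alpha\in[0,1]^t$ that satisfy

$$\alpha_ju_j\le\delta\Bigl(u_0+\sum_{l=1}^t\alpha_lu_l\Bigr),\qquad j\in[t].\tag{8}$$

They form a compact set that contains zero and is closed under coordinatewise maximum. Hence the set has a greatest element $\alpha^t$. Define

$$\rho_t=u_0+\sum_{j=1}^t\alpha_j^tu_j,\qquad E_t=\{j\in[t]:\alpha_j^t<1\}.$$

From now on we write $\|\cdot\|_t$ for $\|\cdot\|_{\rho_t}$.

The vector $(\alpha^{t-1},0)$ satisfies (8), so $\alpha_j^t\ge\alpha_j^{t-1}$ for $j<t$. This proves that the $\rho_t$ increase and gives (ii).

If $j\in E_t$, then $\|\alpha_j^tu_j\|_t=\delta$, because otherwise we could increase $\alpha_j^t$ without violating (8). By (4),

$$\delta|E_t|\le d\,\|\rho_t-u_0\|_t\le d,$$

which is (i).

For (iii), let $v=\sum_{j=1}^t(\mathbf 1\{j\in D\}-\varepsilon)\alpha_j^tu_j\in V$. For each coordinate $k$, the numbers $\alpha_j^tu_{jk}/\rho_{tk}$ are at most $\delta$ and sum to at most one. So $v_k/\rho_{tk}$ has mean zero and variance at most $\varepsilon\delta$. By (3),

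$$\mathbb E\|v\|_t\le d\sqrt{\varepsilon\delta}=\varepsilon^2/2.$$

By Markov's inequality, $\|v\|_t\le\varepsilon/2$ with probability at least $1-\varepsilon$. Since $u(D\cap[t])\ge\varepsilon(\rho_t-u_0)+v$, this event implies (7). □

Next we price the resources, in the spirit of the Lagrangian selection rule of Everett (1963). For $\lambda\in\mathbb R^m$, let

$$H(\lambda)=\{j\in J:\lambda\cdot u_j<w_j\}.$$

We need prices that admit almost every reference item by the time it ceases to be large, but that do not admit too much consumption too soon.

**Lemma 5.** *There are prices $\lambda_1\ge\dots\ge\lambda_T\ge0$ and a set $F\subseteq[T]$ such that, with $H_t=H(\lambda_t)$,*

*(i) $u(H_t\cap[T])\le B\rho_t$ for all $t$;*

*(ii) $F\cap[t]\subseteq H_t\cup E_t$ for all $t$;*

*(iii) $w([T]\setminus F)\le\varepsilon\,\mathrm{OPT}$.*

**Proof.** Let $\Phi(\lambda)=\sum_{j=1}^T\max\{w_j-\lambda\cdot u_j,0\}$ and $\lambda_{T+1}=0$. For $t=T,\dots,1$, choose

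$$\pi_t\in\arg\min_{\pi\ge0}\ \bigl\{\Phi(\lambda_{t+1}+\pi)+B\,\pi\cdot\rho_t\bigr\},\qquad\lambda_t=\lambda_{t+1}+\pi_t.$$

A minimizer exists because $\rho_t>0$. At the minimizer, the right derivative in coordinate $k$ is $B\rho_{tk}-\sum_{j\in H_t\cap[T]}u_{jk}$. It must be nonnegative, which proves (i).

Comparing $\pi_t$ with zero gives $B\,\pi_t\cdot\rho_t\le\Phi(\lambda_{t+1})-\Phi(\lambda_t)$. Summing over $t$ and using Lemma 1(b), we obtain

$$\sum_t\pi_t\cdot\rho_t\le\Phi(0)/B=w([T])/B\le\varepsilon\,\mathrm{OPT}.\tag{9}$$

Let $F=[T]\setminus\bigcup_t(S_t\setminus H_t)$, so that (ii) holds. Suppose $j\in S_t\setminus H_t$. Because the sets $S_t$ increase,

$$w_j\le\lambda_t\cdot u_j=\sum_{s\ge t}\pi_s\cdot u_j\le\sum_{s:\,j\in S_s}\pi_s\cdot u_j.$$

Hence $w([T]\setminus F)\le\sum_s\pi_s\cdot u(S_s)\le\sum_s\pi_s\cdot\rho_s$, and (9) gives (iii). □

Define the set of items *examined* by time $t$ as

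$$P_t=H_t\cup(F\cap[t])=H_t\cup(F\cap E_t),\qquad P_0=\varnothing.\tag{10}$$

The first expression shows that these sets increase. The second shows that each is described by a price vector and at most $K$ exceptions. For $j\in F$, let $e_j=\min\{t:j\in P_t\}$. Then $e_j\le j$.

An item may be examined long before its turn in the reference sequence, and we cannot remember the turns of all such items. We therefore advance item $j$ to a level $h_j$ that it may share with other items. The advanced items must consume little at every time that they overtake.

**Lemma 6.** *There are integers $h_j$ with $e_j\le h_j\le j$, $j\in F$, such that for every $t\in[T]$,*

*(i) the set $\{h_j:j\in F,\ e_j\le t\le h_j\}$ has at most $M$ elements;*

*(ii) the set $O_t=\{j\in F:h_j\le t<j\}$ satisfies $u(O_t)\le\frac\varepsilon4\rho_t$.*

**Proof.** Let $X_t=\{j\in F:e_j\le t,\ e_j<j\}$. These sets increase with $t$. If $e_j<j$, then $j\in H_{e_j}$ by (10). Thus $X_t\subseteq H_t\cap[T]$.

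Apply Lemma 3 to the norms $\|\cdot\|_t$ on $V$. For $\ell\in\mathcal A$, let $\mu_\ell(S)=\sum_{j\in S}|\ell(u_j)|$. Lemma 3(ii), inequality (4), and Lemma 5(i) give

$$\sum_{\ell\in\mathcal A_t}\mu_\ell(X_t)\le9^d\sum_{j\in X_t}\|u_j\|_t\le9^d\,dB=\Gamma\gamma.\tag{11}$$

Call $\ell$ *active* at time $t$ if $t\le\tau(\ell)$ and $\mu_\ell(X_t)>\gamma$. By (11), at most $\Gamma$ functionals are active at any time.

We give each $\ell$ a set of *marks*. Scan the items $j\in X_{\tau(\ell)}$ with $j\le\tau(\ell)$ in increasing order, and add $|\ell(u_j)|$ to a counter that starts at zero. Whenever the counter exceeds $\gamma$, mark the current $j$ and reset the counter to zero. Finally, mark $\tau(\ell)+1$. By (11) at time $\tau(\ell)$, there are at most $\Gamma+1$ marks. If $t\le\tau(\ell)$ and $t^+$ is the first mark of $\ell$ greater than $t$, then by construction

$$\mu_\ell\bigl(\{j\in X_{\tau(\ell)}:t<j<t^+\}\bigr)\le\gamma.\tag{12}$$

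For $j\in F$, consider the number $e_j$ together with the marks of all functionals active at time $e_j$. Let $h_j$ be the largest of these numbers that does not exceed $j$.

(i) Suppose $e_j\le t<h_j$. Then $h_j$ is a mark of some $\ell$ that is active at time $e_j$. From $t<h_j\le\tau(\ell)+1$ we get $t\le\tau(\ell)$. Since $X_t\supseteq X_{e_j}$, the functional $\ell$ is still active at time $t$. So at most $\Gamma(\Gamma+1)$ values greater than $t$ occur. The value $t$ itself adds at most one more.

(ii) Note that $O_t\subseteq X_t$. Fix $\ell\in\mathcal A_t$, and split $O_t$ into two parts.

*Case I: items $j$ with $\mu_\ell(X_{e_j})\le\gamma$.* If there are any, let $e$ be the largest of their times $e_j$. They all lie in $X_e$, so their total $\mu_\ell$-mass is at most $\gamma$.

*Case II: the remaining items.* For such an item $j$, the functional $\ell$ is active at time $e_j$, because $e_j\le t\le\tau(\ell)$. If $t^+\le j$, then $h_j\ge t^+>t$, contrary to $j\in O_t$. So $t<j<t^+$, and by (12) these items have total mass at most $\gamma$.

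Thus $|\ell(u(O_t))|\le2\gamma$ for every $\ell\in\mathcal A_t$. Lemma 3(i) now gives $\|u(O_t)\|_t\le2d\gamma=\varepsilon/4$. □

The resulting levels remain near-optimal even after we add an allowance for rounding.

**Theorem 2.** *There is a set $F^*\subseteq F$ such that, with $C_t=\{j\in F^*:h_j\le t\}$,*

$$\sum_{j\in F^*}f_j\Bigl(u(C_{h_j})+\tfrac\varepsilon4\rho_{h_j}\Bigr)\ge(1-5\varepsilon)\mathrm{OPT}.\tag{13}$$

**Proof.** Draw $D$ as in Lemma 4(iii), and let $F^*=F\setminus D$. We have $C_t\subseteq([t]\setminus D)\cup O_t$. Whenever (7) holds at time $t$, Lemma 6(ii) therefore gives

$$u(C_t)+\tfrac\varepsilon4\rho_t\le z_t-u(D\cap[t])+\tfrac\varepsilon2\rho_t\le z_t+\varepsilon u_0.$$

The vector $z_t$ is integral, and every coordinate of $\varepsilon u_0$ is less than one. So the floor of the left side is at most $z_t$.

Fix $j\in F$. The time $h_j$ does not depend on $D$. With probability at least $1-2\varepsilon$, we have $j\notin D$ and (7) holds at time $h_j$. In that event, $j$ contributes at least $f_j(z_{h_j})\ge f_j(z_j)$ to (13). Otherwise it contributes at least zero.

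Lemma 1(b), Lemma 5(iii), and $f_j\le w_j$ give $\sum_{j\in F}f_j(z_j)\ge(1-3\varepsilon)\mathrm{OPT}$. The left side of (13) thus has expectation at least $(1-2\varepsilon)(1-3\varepsilon)\mathrm{OPT}\ge(1-5\varepsilon)\mathrm{OPT}$. Some outcome of $D$ attains this bound. □

## 6. A Dynamic Program

The dynamic program records the examined items and a few consumption vectors. We first define two families, computable from the input, in which these objects lie.

*Examined sets.* The set $H(\lambda)$ depends only on the restriction of $\lambda$ to $V$. It is thus determined by a face of an arrangement of at most $N$ hyperplanes in $\mathbb R^d$, and there are $(N+1)^{O(d)}$ such sets. We can list them by adding one item at a time and testing each membership pattern by linear programming.

Let $\mathcal P_0$ consist of $\varnothing$ and all sets $H(\lambda)\cup E$ with $E\subseteq J$ and $|E|\le K$. Fix an arbitrary order of $J$, and let $J_l$ be its first $l$ elements. Define

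$$\mathcal P=\{P\cup(P'\cap J_l):P,P'\in\mathcal P_0,\ 0\le l\le N\}.$$

By (10), we can pass from $P_{t-1}$ to $P_t$ within $\mathcal P$ by adding items one at a time in the fixed order.

*Consumption vectors.* We keep a bounded number of large items explicitly, as Faenza et al. (2020) do for one resource, and round the remainder. Put $\eta=\varepsilon/(8N)$. Call a number *short* if it equals $\nu2^e$ for integers $\nu$ and $e$ with

$$0\le\nu\le12d/\eta,\qquad\eta/(4dU)\le2^e\le U.$$

Call $v\in V$ short if its entries are short on some set of $d$ coordinates onto which $V$ projects bijectively. Let $\mathcal Z$ be the set of nonnegative vectors $u(E)+v$, where $E\subseteq J$, $|E|\le K$, and $v$ is short. Note that $0\in\mathcal Z$.

Both $\mathcal P$ and $\mathcal Z$ can be listed in time $(\Lambda/\varepsilon)^{O(K)}$. The vectors in $\mathcal Z$ are rational and have polynomial encoding length.

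**Lemma 7.** *For every $t$ and every nonempty $S\subseteq C_t$, there is $y_t(S)\in\mathcal Z$ with*

$$u(S)+(2|S|-2)\eta\rho_t\le y_t(S)\le u(S)+(2|S|-1)\eta\rho_t.\tag{14}$$

**Proof.** Since $S\setminus E_t\subseteq S_t\cup O_t$, we have $u(S\setminus E_t)\le2\rho_t$. Hence

$$\bar v=u(S\setminus E_t)+\bigl(2|S|-\tfrac32\bigr)\eta\rho_t$$

lies in $V$ and satisfies $0\le\bar v\le3\rho_t$.

Take $Q$ from Lemma 2 for $\rho_t$. For $k\in Q$, round $\bar v_k$ down to a multiple of the power of two that lies in $\bigl(\eta\rho_{tk}/(4d),\,\eta\rho_{tk}/(2d)\bigr]$. The results are short, because $\bar v_k\le3\rho_{tk}$ and $1/U\le\rho_{tk}\le U+1$. Let $v\in V$ have these coordinates on $Q$. By (3), $\|v-\bar v\|_t\le\eta/2$. So $y_t(S)=u(S\cap E_t)+v$ satisfies (14). In particular it is nonnegative, and it belongs to $\mathcal Z$. □

Each open level in the algorithm carries two vectors. Its *load* bounds the consumption of its own items. Its *promise* bounds the cumulative consumption through that level, and it is checked when the level closes.

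**Algorithm 1** (Construct a priority list)

**Input:** An instance of model (2) and an accuracy $\varepsilon$.

**Output:** An ordering of $I$.

1. For each shift $\sigma$, form the items and the following directed graph. A node is a triple $(P,y,\mathcal O)$, where $P\in\mathcal P$, $y\in\mathcal Z$, and $\mathcal O$ is a multiset of at most $M$ open levels. An open level is a pair $(z,v)\in\mathcal Z^2$ of a promise and a load. There are three kinds of arcs.
   - *Reject.* Choose $j\notin P$ with $P\cup\{j\}\in\mathcal P$, and add it to $P$. The gain is zero.
   - *Accept.* Choose such a $j$ and add it to $P$. Choose an open level $(z,v)$ or, if $|\mathcal O|<M$, open a new one with any $z\in\mathcal Z$ and $v=0$. Replace $v$ by any $v'\in\mathcal Z$ with $v'\ge v+u_j$. The gain is $f_j(z)$.
   - *Close.* Choose an open level $(z,v)$ with $y+v\le z$. Remove it and set $y\leftarrow z$. The gain is zero.
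2. Over all shifts, find a path of greatest total gain from $(\varnothing,0,\varnothing)$ to a node with $\mathcal O=\varnothing$.
3. Follow the path to recover the items accepted into each level. List the levels in the order in which they close, and apply Lemma 1(a).

**Proof of Theorem 1.** *Running time.* Each arc either enlarges $P$, or keeps $P$ and reduces $|\mathcal O|$. So each graph is acyclic. It has at most $|\mathcal P|(|\mathcal Z|+1)^{2M+1}$ nodes. Since $K$ and $M$ are $2^{O(d+1/\varepsilon)}$, constructing the graphs and finding a longest path takes time $(\Lambda/\varepsilon)^{O(KM)}=\Lambda^{2^{O(d+1/\varepsilon)}}$.

*The output is worth at least the gain of the path.* No item is examined twice, so the levels are disjoint. By induction along the path, each load is at least the consumption of the items in its level, and $y$ is at least the total consumption of the closed levels. When a level closes, the cumulative consumption through it is therefore at most $y+v\le z$. Each of its items $j$ earns at least $f_j(z)$ in the item list. Lemma 1(a) preserves this value.

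*Some path has gain at least $(1-5\varepsilon)\mathrm{OPT}$.* Use the shift of Lemma 1(b), and let $\mathcal L_h=\{j\in F^*:h_j=h\}$. For $t=1,\dots,T$, examine the items of $P_t\setminus P_{t-1}$ in the fixed order. Reject those outside $F^*$. Accept each $j\in F^*$ into level $h_j$, opening that level if necessary. Then close level $t$ if $\mathcal L_t\neq\varnothing$. Give level $h$ the promise $y_h(C_h)$, and give it the load $y_h(S)$ when its current contents are $S\neq\varnothing$.

We check that these moves are arcs. The examined sets lie in $\mathcal P$, and Lemma 6(i) shows that at most $M$ levels are ever open. For a nonempty $S\subset\mathcal L_h$ and $j\in\mathcal L_h\setminus S$, inequality (14) gives

$$y_h(S\cup\{j\})\ge u(S)+u_j+2|S|\eta\rho_h\ge y_h(S)+u_j.$$

It also gives $y_h(\{j\})\ge u_j$ for the first item of a level. So every acceptance is valid.

When level $t$ closes, it contains all of $\mathcal L_t$, because $e_j\le h_j$. If it is the first level to close, then $y=0$ and $C_t=\mathcal L_t$, so its load equals its promise. Otherwise, let $s<t$ be the previous level closed. Then $C_t$ is the disjoint union of $C_s$ and $\mathcal L_t$. From (14) and $\rho_s\le\rho_t$,

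$$y_s(C_s)+y_t(\mathcal L_t)\le u(C_t)+(2|C_t|-2)\eta\rho_t\le y_t(C_t).$$

So every closing is valid, and no level remains open after time $T$.

Finally, $y_h(C_h)\le u(C_h)+2N\eta\rho_h=u(C_h)+\frac\varepsilon4\rho_h$. The gain of this path is thus at least the left side of (13), and Theorem 2 completes the proof. □

## 7. Limits of Approximation

The exponent in Theorem 1 cannot be made independent of $\varepsilon$ unless $\mathrm{W}[1]=\mathrm{FPT}$. With one scenario and two resources, model (1) is the two-dimensional knapsack problem, for which Kulik and Shachnai (2010) prove this lower bound.

We next show that neither the rank condition nor the nonnegativity of profits can be removed. We use the theorem of Zuckerman (2007): for every fixed $\beta>0$, it is NP-hard to approximate the largest independent set of a $\nu$-vertex graph within a factor $\nu^{1-\beta}$.

**Theorem 3.** *Fix $\beta\in(0,1)$. It is NP-hard to approximate model (1) within a factor $n^{1-\beta}$ in each of the following cases:*

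*(a) there is one resource, profits are nonnegative, and the rank is at most $n^\beta$;*

*(b) there are at most $n^\beta$ resources, profits are nonnegative, and consumptions are deterministic;*

*(c) there are no resource constraints, and profits may have either sign.*

**Proof.** Take a graph with $\nu$ vertices, adjacency matrix $A$, and independence number $\nu^*$. Let $\kappa=\lceil1/\beta\rceil$. The activities are the $\kappa$-tuples of vertices, and so are the scenarios, which are equally likely. Thus $n=\nu^\kappa$ and $\nu\le n^\beta$.

Let $v_i\in\mathbb Z_+^\nu$ count the occurrences of each vertex in the tuple $i$, and put $\chi(i,\omega)=v_i^{\top}Av_\omega$. This matrix is symmetric, nonnegative, and integral, and its rank is at most $\nu$. An entry is zero exactly when no edge joins the two tuples. We define the three instances as follows.

- For (a), let $c_i^\omega=\chi(i,\omega)$, $b^\omega=0$, and $a_i^\omega=n\mathbf 1\{i=\omega\}$.
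- For (b), keep these profits and let the resources be the vertices. Put $c_{ir}=v_{ir}$. Let $b_r^\omega=0$ if $r$ is adjacent to a vertex of $\omega$, and let $b_r^\omega=\kappa n$ otherwise.
- For (c), let $a_i^\omega=n\bigl(\mathbf 1\{i=\omega\}-\chi(i,\omega)\bigr)$.

In each case, scenario $\omega$ contributes at most one to the objective. Its contribution is positive only if it funds activity $\omega$ and no activity $i$ with $\chi(i,\omega)>0$.

Given a feasible solution, let $W$ be the set of scenarios with positive contribution. The funded portfolios are nested. So for $\omega,\omega'\in W$, one of these two scenarios funds both activities $\omega$ and $\omega'$. Hence $\chi(\omega,\omega')=0$, including when $\omega=\omega'$. The vertices that occur in $W$ therefore form an independent set. Its size is at least $|W|^{1/\kappa}$, and $|W|$ is at least the objective value.

Conversely, let $S$ be a largest independent set. Fund all of $S^\kappa$ in the scenarios of $S^\kappa$, and fund nothing in the others. This solution is feasible and has value $(\nu^*)^\kappa$. A solution within a factor $n^{1-\beta}$ of optimal thus yields an independent set of size at least $\nu^*/\nu^{1-\beta}$. □

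Taking $\beta$ small shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has an approximation ratio polynomial in the rank. This separates priority lists from portfolios. For a single scenario, discard the activities that do not fit alone. An optimal vertex of the knapsack linear relaxation has at most $d$ fractional entries. The better of its integral part and the most profitable single activity is then a $(d+1)$-approximation.

## 8. Conclusions

For nonnegative additive profits and consumption data of fixed rank, a near-optimal priority list can be computed in polynomial time. This holds however many scenarios there are, and whether or not their budgets are comparable. When the rank may grow as a power of $n$, prioritization is much harder to approximate than the choice of one portfolio.

The proof also gives benefit–cost ratios a precise role. With layered profits and suitably falling prices, they determine when an item is considered, apart from a bounded number of exceptions at any time. Optimization then decides whether to accept the item and on which of a bounded number of levels to place it.

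The exponent of our algorithm is far too large for practical use, and we do not know whether it can be made polynomial in $d$ and $1/\varepsilon$. Our argument also relies on additive profits, so it does not cover the facility location models of Koç and Morton.

## References

Aouad A, Segev D (2020) An approximate dynamic programming approach to the incremental knapsack problem. arXiv:2010.07633.

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74(1):97–114.

Bienstock D, Sethuraman J, Ye C (2013) Approximation algorithms for the incremental knapsack problem via disjunctive programming. arXiv:1311.4563.

Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. *Proc. Innovations in Theoretical Computer Science*, 181–190.

Dean BC, Goemans MX, Vondrák J (2005) Adaptivity and approximation for stochastic packing problems. *Proc. 16th ACM-SIAM Sympos. Discrete Algorithms*, 395–404.

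Dean BC, Goemans MX, Vondrák J (2008) Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.* 33(4):945–964.

Everett H (1963) Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Oper. Res.* 11(3):399–417.

Faenza Y, Malinovic I (2018) A PTAS for the time-invariant incremental knapsack problem. *Proc. Internat. Sympos. Combinatorial Optimization*. arXiv:1701.07299.

Faenza Y, Segev D, Zhang L (2020) Approximation algorithms for the generalized incremental knapsack problem. arXiv:2009.07248.

Frieze AM, Clarke MRB (1984) Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *Eur. J. Oper. Res.* 15(1):100–109.

Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1):130–136.

Kawase Y, Sumita H, Fukunaga T (2018) Submodular maximization with uncertain knapsack capacity. arXiv:1803.02565.

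Koç A, Morton DP (2015) Prioritization via stochastic optimization. *Management Sci.* 61(3):586–603.

Koç A, Morton DP, Popova E, Hess SM, Kee E, Richards D (2009) Prioritizing project selection. *Engrg. Economist* 54(4):267–297.

Kulik A, Shachnai H (2010) There is no EPTAS for two-dimensional knapsack. *Inform. Processing Lett.* 110(16):707–710.

Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* 3:103–128.
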